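# Kullback–Leibler Support of the Autoregressive Dependent Tailfree Process over a Growing Number of Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autoregressive dependent tailfree process is known to have full Kullback–Leibler support on a fixed finite set of years. This paper studies how the prior mass of a Kullback–Leibler neighborhood of fixed radius depends on the number $J$ of years. The link is logistic, the centering and precision parameters are fixed, and the level precisions $\rho(l)$ are nondecreasing with summable reciprocals. The main results concern targets that are uniformly approximable by histograms and whose relative densities are bounded below and bounded in $L^2$.

For uniform priors on the autocorrelations, minus the log mass is bounded above and below by a hyperprior term and a term $\sqrt{JV}$, where $V$ measures the temporal variation of the targets. The two bounds measure $V$ at different resolutions, and the lower one uses only even lags if negative autocorrelations are allowed. For $\rho(l)=l^2$, the hyperprior term has order $\log J$, $\log J\log\log J$ or $(\log J/\log\log J)^2$, according as the autocorrelation is common, level–specific or node–specific. Fixed autocorrelations cost order $J$.

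For any hyperprior distribution, we characterize the target sequences whose neighborhoods have subexponentially decaying mass. Under conditions on covariates and censoring, and with bounded stratum sizes of at least two, these are exactly the sequences at which the stratified proportional hazards posterior is consistent in averaged Kolmogorov distance.

**Keywords:** Dependent processes, Tailfree processes, Kullback–Leibler support, Highly stratified data, Posterior consistency

## 1 Introduction

In the stratified proportional hazards (PH) model, a subject with covariates $\mathbf x$ in stratum $j$ has hazard $\lambda_{0j}(\cdot)\exp\{\mathbf x'\beta\}$. When the strata are numerous and small, the baselines can be learned only by pooling information across them. For strata indexed by calendar year, Hanson et al. (2012) proposed to pool through an autoregressive dependent tailfree process (ARDTFP) prior on the baseline distributions $F_j$. Their Theorem 1 states that

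$$P\{D(G_j,F_j)<\delta\ \text{ for all } j\in\mathcal J\}>0,\qquad \delta>0, \tag{1}$$

where $D$ is the Kullback–Leibler divergence. Each target $G_j$ must have finite divergence from its centering distribution, and the level precisions must satisfy $\sum_l\rho(l)^{-1/2}<\infty$. The proof takes $\mathcal J$ to be finite.

For a single Polya tree, results like (1) go back to Lavine (1994) and Ghosal et al. (1999); see also Ghosal and van der Vaart (2017, Chapter 7). Strong consistency and rates for a single tree are treated by Barron et al. (1999), Walker (2004) and Castillo (2017). For dependent priors, Jara and Hanson (2011) and Barrientos et al. (2012) prove support theorems. Pati et al. (2013) obtain consistency for conditional densities, and Kundu and Lukemire (2021) do so for time series of fixed length. To our knowledge, the behavior of (1) as the number of years grows has not been determined.

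This behavior matters because (1) also holds when the years are independent a priori, so it cannot express any borrowing of strength. Moreover, as shown below, the probability in (1) is zero for $\mathcal J=\mathbb N$. The relevant question for highly stratified data is how fast it decays for $\mathcal J=\{1,\ldots,J\}$.

In this paper, (1) is replaced by upper and lower bounds that hold for every $J$, uniformly over suitable classes of targets. They cover the three ways of sharing autocorrelation parameters considered by Hanson et al. (2012), and show that under uniform hyperpriors the three have different orders of prior mass. For regular targets we also determine exactly when the decay is subexponential. With bounded stratum sizes of at least two, and under conditions on covariates and censoring, subexponential decay is then necessary as well as sufficient for posterior consistency.

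We assume only $\sum_l\rho(l)^{-1}<\infty$, which admits the customary choice $\rho(l)=l^2$. For fixed $J$ this relaxation needs only a first–moment argument, and we do not regard it as the contribution.

The proofs use several established ideas. Combining a centered small ball probability with a Cameron–Martin shift, and tuning a time scale, follows van der Vaart and van Zanten (2007, 2008). Killed transition operators are standard in persistence problems (Aurzada et al. 2021), and Lemma A.3 adapts the hitting bound for expander walks (Ajtai et al. 1987; Alon et al. 1995). The consistency proof follows the scheme of Schwartz (1965). Its converse uses the principle that sets of very small prior mass keep small posterior mass, as in Castillo (2008).

Section 2 states the support theorems and Section 3 treats posterior consistency. Examples are given in Section 4 and limitations in Section 5. The proofs are in the appendices.

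## 2 The support theorems

### 2.1 The autoregressive dependent tailfree process

Let $\mathcal T$ be the set of finite binary strings, including the empty string $\emptyset$. A string $v$ of length $l-1$ is called a node of level $l(v)=l$. The set of nodes of level at most $m$ is $\mathcal T_m$, and $\mathcal T_\infty=\mathcal T$.

Year $j$ has a fixed centering distribution $F_{\theta_j}$, with a positive density on $\mathbb R^+$, whose dyadic quantiles define the partitions. The map $t\mapsto F_{\theta_j}(t)$ preserves divergences. It turns the centering distribution into the uniform distribution on $(0,1]$, and the partition sets into the dyadic intervals $B_v$. In this section all distributions are written on this scale, also when different years are compared.

Let $h(t)=e^t/(1+e^t)$. For an array $\eta=(\eta_v)_{v\in\mathcal T}$, let $F_\eta$ be the distribution with $F_\eta(B_{v0}\mid B_v)=h(\eta_v)$. Fix $c>0$ and a nondecreasing function $\rho:\mathbb N\to(0,\infty)$, and assume throughout that

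$$\sum_{l\ge1}\rho(l)^{-1}<\infty .$$

Given $\kappa=(\kappa_v)\in(-1,1)^{\mathcal T}$, let $\{\eta_v(j):j\in\mathbb N\}$, $v\in\mathcal T$, be independent centered Gaussian processes with

$$\operatorname{Cov}\{\eta_v(i),\eta_v(j)\}=\sigma_{l(v)}^2\,\kappa_v^{|i-j|},\qquad \sigma_l^2=\frac{2}{c\rho(l)}.$$

The ARDTFP is the sequence $F_j=F_{\eta(j)}$. Each $F_j$ is almost surely absolutely continuous (Jara and Hanson 2011, Proposition 4).

Let $\pi$ be a probability distribution on $(-1,1)$, with closed support $\operatorname{supp}\pi\subset[-1,1]$. We consider four specifications:

- **(F)** the $\kappa_v$ are fixed numbers;
- **(C)** all nodes share one parameter, drawn from $\pi$;
- **(L)** each level has its own parameter, drawn independently from $\pi$;
- **(N)** each node has its own parameter, drawn independently from $\pi$.

Case (F) is the setting of (1). The other three appear in Section 3.2 of Hanson et al. (2012). The quantity of interest is

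$$I_J(\delta)=-\log P\{A_J(\delta)\},\qquad A_J(\delta)=\{D(G_j,F_j)<\delta,\ j=1,\ldots,J\}.$$

### 2.2 Target classes and their temporal variation

Write $d$ for the total variation distance. Let $G^{[m]}$ be the histogram that agrees with $G$ on the dyadic intervals of length $2^{-m}$.

**Definition 1.** *A class $\mathcal G$ of distributions on $(0,1]$ is admissible if*

$$\omega(m)=\sup_{G\in\mathcal G}D(G,G^{[m]})\longrightarrow0 .$$

*It is regular if, in addition, there is $b<\infty$ such that the density $g$ of every $G\in\mathcal G$ satisfies $g\ge1/b$ and $\int g^2\le b$.*

A finite class is admissible exactly when its members have finite divergence from the uniform distribution, which is the hypothesis of (1). By joint convexity of $D$, the convex hull of an admissible class is admissible. Densities with a common positive lower bound and a common Hölder bound form a regular class.

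**Definition 2.** *An interval $[i,j]$ with $1\le i<j\le J$ is an $\varepsilon$–crossing if $d(G_i,G_j)\ge\varepsilon$. Set*

$$V_J(\varepsilon)=\max\sum_k\frac1{j_k-i_k},$$

*where the maximum is over all families, possibly empty, of $\varepsilon$–crossings with $i_1<j_1\le i_2<j_2\le\cdots$. Define $V_J^{e}(\varepsilon)$ in the same way, using only crossings of even length.*

Thus $V_J^e\le V_J\le J$. An abrupt change contributes one unit, while the same change spread over $n$ years contributes an amount of order $1/n$.

### 2.3 The prior mass of Kullback–Leibler neighborhoods

Constants denoted by $C$ may depend on the prior, on $\mathcal G$ and on the tolerances $\delta$ and $\varepsilon$. They never depend on $J$ or on the choice of the $G_j$ in $\mathcal G$. Set

$$L_J=\max\{l\ge1:2^l\rho(l)\le\log J\},\qquad \max\emptyset=0 .$$

The proofs of the next two theorems are given in Appendix A.

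**Theorem 1.** *Assume (C), (L) or (N), where $\pi$ has a density that is bounded on $(-1,1)$ and bounded away from zero on $(0,1)$. Let $\mathcal G$ be regular; under (C) it need only be admissible. The following hold for all $J\ge2$ and $G_1,\ldots,G_J\in\mathcal G$.*

*(i) For every $\delta>0$ there are $\varepsilon>0$ and $C$ such that*

$$R_J^-\ \le\ I_J(\delta)\ \le\ R_J^++C\sqrt{J\,V_J(\varepsilon)},$$

*where*

$$R_J^\pm=\begin{cases}\log J\pm C&\text{under (C)},\\ (L_J\pm C)\log J&\text{under (L)},\\ C^{\pm1}\,2^{L_J}\log J&\text{under (N)}.\end{cases}$$

*(ii) For every $\varepsilon>0$ there are $\delta_0>0$ and $C$ such that*

$$I_J(\delta)\ge C^{-1}\sqrt{J\,V^e_J(\varepsilon)},\qquad \delta\le\delta_0 .$$

*If $\pi([0,1))=1$, then $V_J^e$ may be replaced by $V_J$.*

*The numbers $\varepsilon$ in (i) and $\delta_0$ in (ii) do not depend on $J$ or on the $G_j$.*

The second theorem requires neither a density for $\pi$ nor regular targets. Call an infinite sequence $(G_j)$ *slowly varying* if

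$$\frac1J\sum_{j<J}d(G_j,G_{j+1})\longrightarrow0. \tag{2}$$

Such a sequence need not converge, and it may jump infinitely often.

**Theorem 2.** *Let $G_1,G_2,\ldots$ belong to an admissible class.*

*(i) Under each of (F), (C), (L) and (N), and for every $\delta>0$, we have $I_J(\delta)\le CJ$ and $I_J(\delta)\to\infty$. Under (F), also $I_J(\delta)\ge J/C$.*

*(ii) Assume (C), (L) or (N). If $1\in\operatorname{supp}\pi$ and $(G_j)$ is slowly varying, then $I_J(\delta)=o(J)$ for every $\delta>0$. If $\pi([0,1))=1$, these two conditions are also necessary.*

Part (i) contains (1) for finite index sets and shows that (1) fails for $\mathcal J=\mathbb N$. Part (ii) is the form of full support that survives on an infinite horizon. It requires random autocorrelations.

## 3 Posterior consistency

Suppose that all years have the same centering distribution $F_\theta$, and return to the original time scale. Year $j$ contributes $n_j$ subjects, and all subjects are independent given the parameters. A subject has covariates $X$, a censoring time $U\le\infty$, and a survival time $T$ with hazard $\lambda_{0j}(t)\exp\{X'\beta\}$, where $\lambda_{0j}$ is the hazard of $F_j$. We observe $X$, $Z=\min(T,U)$ and $1\{T\le U\}$. Frailties of finitely many counties, constrained to sum to zero, can be included in $\beta$ as coefficients of county contrasts.

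The true parameters are $\beta^0$ and $(G_j)$, and $P^0$ is the true law. We assume the following.

- **(A1)** $2\le n_j\le\bar n<\infty$ for all $j$.
- **(A2)** The pairs $(X,U)$ have a common law that is free of the parameters, and $T$ and $U$ are independent given $X$. The vector $X$ is bounded and has a nonsingular covariance matrix. The prior of $\beta$ is proper, is independent of the ARDTFP, and has $\beta^0$ in its support.
- **(A3)** For each $t$, $P^0(U>t\mid X)$ is bounded away from zero. There is $K<\infty$ such that $P^0(Z>t\mid X)\le K\{1-G_j(t)\}$ for all $t$, all $j$ and all subjects of year $j$.

The last inequality holds if $X'\beta^0\ge0$. For regular targets it also holds if $P^0(U>t\mid X)\le C\{1-F_\theta(t)\}$, as with exponential censoring and log–logistic centering.

The posterior based on the first $J$ years is called *consistent* if, for every $\xi>0$, the posterior probability of

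$$\mathcal N_J(\xi)=\Big\{|\beta-\beta^0|\le\xi,\quad \frac1J\sum_{j\le J}\sup_t|F_j(t)-G_j(t)|\le\xi\Big\}$$

tends to one in $P^0$–probability.

A *sign pattern* is an array $s\in\{-1,1\}^{\mathcal T}$ that is constant on nodes sharing an autocorrelation parameter. Let $\Sigma$ be the set of sign patterns with all entries in $\operatorname{supp}\pi$, and put

$$u_v(j)=\log\{G_j(B_{v0})/G_j(B_{v1})\}.$$

Appendix B contains the proof of the following result.

**Theorem 3.** *Assume (C), (L) or (N) with arbitrary $\pi$, a common centering distribution, and (A1)–(A3). Let $G_1,G_2,\ldots$ belong to a regular class. The following are equivalent.*

*(a) $I_J(\delta)=o(J)$ for every $\delta>0$.*

*(b) The posterior is consistent.*

*(c) $\Sigma\ne\emptyset$ and, for every $m$,*

$$\min_{s\in\Sigma}\ \frac1J\sum_{j<J}\sum_{v\in\mathcal T_m}|u_v(j+1)-s_vu_v(j)|\longrightarrow0 .$$

If $\pi([0,1))=1$, Theorem 2 shows that these conditions amount to $1\in\operatorname{supp}\pi$ together with (2). Theorem 3 also covers both hyperpriors used by Hanson et al. (2012): the uniform distribution on $(-1,1)$ and the normal distribution on the Fisher scale.

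## 4 Illustrations

In Sections 4.1 and 4.2, $\pi$ is as in Theorem 1 and the targets belong to a regular class.

### 4.1 Continuous evolution

Let $G_j=H_{j/J}$, where $t\mapsto H_t$ is continuous in total variation on $[0,1]$. Every $\varepsilon$–crossing has length at least $aJ$ for some $a>0$, so $JV_J(\varepsilon)\le a^{-2}$. For $\rho(l)=l^2$ and any fixed $\delta>0$, Theorems 1 and 2 give the following.

| Autocorrelation | $I_J(\delta)$ as $J\to\infty$ |
|---|---|
| fixed | $\asymp J$ |
| common | $\log J+O(1)$ |
| level–specific | $\{\log_2\log J-2\log_2\log\log J+O(1)\}\log J$ |
| node–specific | $\asymp(\log J/\log\log J)^2$ |

In particular, with a common autocorrelation the probability in (1) has exact order $1/J$.

### 4.2 Change points

Let $G_j$ switch $k\ge1$ times between two distributions $H\ne H'$, with every run lasting at least two years. Then $V_J(\varepsilon)\le k$ for all $\varepsilon$, and $V^e_J(\varepsilon)\ge k/2$ for $\varepsilon=d(H,H')$. Since $R_J^+=O(\log^2J)$, for every sufficiently small $\delta$,

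$$I_J(\delta)\asymp\sqrt{kJ}$$

under each of (C), (L) and (N). A single abrupt change is therefore far more expensive than any continuous evolution.

### 4.3 Alternating targets

Let $G_j$ alternate between the two–bin histograms with heights $(3/2,1/2)$ and $(1/2,3/2)$. Then $V_J(1/2)=J-1$. However, if $-1\in\operatorname{supp}\pi$, condition (c) holds with $s\equiv-1$, so $I_J(\delta)=o(J)$. Hence the restriction to even crossings in Theorem 1(ii) cannot be dropped in general.

## 5 Concluding remarks

For the targets considered here, the ability of the ARDTFP to borrow strength over many years rests on the hyperprior for its autocorrelations. Under the assumptions of Theorem 3, two subjects per year suffice for consistency at every slowly varying sequence, provided that $1\in\operatorname{supp}\pi$.

The results have several limitations. The radius $\delta$ is fixed, so no contraction rates are obtained. The two variation bounds in Theorem 1 use different tolerances $\varepsilon$. Mixing over $c$ or over the centering parameters is not treated.

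Finally, (A3) excludes a fixed end of follow–up. In that case the proof that (a) implies (b) still applies if the supremum in $\mathcal N_J(\xi)$ is restricted to $[0,t]$, where $t>0$ and $P^0(U>t\mid X)$ is bounded away from zero. We claim no converse there.

## References

Ajtai, M., Komlós, J., and Szemerédi, E. (1987). "Deterministic simulation in LOGSPACE." *Proceedings of the 19th ACM Symposium on Theory of Computing*, 132–140.

Alon, N., Feige, U., Wigderson, A., and Zuckerman, D. (1995). "Derandomized graph products." *Computational Complexity*, 5: 60–75.

Aurzada, F., Mukherjee, S., and Zeitouni, O. (2021). "Persistence exponents in Markov chains." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57: 1411–1441.

Barrientos, A. F., Jara, A., and Quintana, F. A. (2012). "On the support of MacEachern's dependent Dirichlet processes and extensions." *Bayesian Analysis*, 7: 277–310.

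Barron, A., Schervish, M. J., and Wasserman, L. (1999). "The consistency of posterior distributions in nonparametric problems." *The Annals of Statistics*, 27: 536–561.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Castillo, I. (2008). "Lower bounds for posterior rates with Gaussian process priors." *Electronic Journal of Statistics*, 2: 1281–1299.

— (2017). "Pólya tree posterior distributions on densities." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 53: 2074–2102.

Ghosal, S., Ghosh, J. K., and Ramamoorthi, R. V. (1999). "Consistent semiparametric Bayesian inference about a location parameter." *Journal of Statistical Planning and Inference*, 77: 181–193.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Hanson, T. E., Jara, A., and Zhao, L. (2012). "A Bayesian semiparametric temporally–stratified proportional hazards model with spatial frailties." *Bayesian Analysis*, 7: 147–188.

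Jara, A. and Hanson, T. (2011). "A class of mixtures of dependent tail-free processes." *Biometrika*, 98: 553–566.

Kundu, S. and Lukemire, J. (2021). "Flexible Bayesian product mixture models for vector autoregressions." arXiv:2111.08743.

Lavine, M. (1994). "More aspects of Polya tree distributions for statistical modelling." *The Annals of Statistics*, 22: 1161–1176.

Pati, D., Dunson, D. B., and Tokdar, S. T. (2013). "Posterior consistency in conditional distribution estimation." *Journal of Multivariate Analysis*, 116: 456–472.

Schwartz, L. (1965). "On Bayes procedures." *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4: 10–26.

van der Vaart, A. W. and van Zanten, J. H. (2007). "Bayesian inference with rescaled Gaussian process priors." *Electronic Journal of Statistics*, 1: 433–448.

— (2008). "Rates of contraction of posterior distributions based on Gaussian process priors." *The Annals of Statistics*, 36: 1435–1463.

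## Appendix A: Proofs of Theorems 1 and 2

### Preliminaries

For a distribution $G$, put $y_v=G(B_{v0})/G(B_v)$, with $y_v=1/2$ if $G(B_v)=0$. Let $\ell_y(t)$ be the divergence between the Bernoulli laws with parameters $y$ and $h(t)$. For $W\subset\mathcal T$, set

$$D_W(G,\eta)=\sum_{v\in W}G(B_v)\,\ell_{y_v}(\eta_v).$$

The divergence is the increasing limit of its restrictions to the dyadic partitions. The chain rule therefore gives

$$D(G,F_\eta)=D_{\mathcal T}(G,\eta),\qquad D(G,G^{[m]})=D_{\mathcal T\setminus\mathcal T_m}(G,0).$$

We have $\ell_y'=h-y$ and $0\le\ell_y''\le1/4$, so $D_W(G,\cdot)$ is convex. Pinsker's inequality gives $|\ell_y'|\le(\ell_y/2)^{1/2}$. Hence

$$\ell_y(t+w)\le\ell_y(t)+w\ell_y'(t)+w^2/8\le\big\{\ell_y(t)^{1/2}+|w|/\sqrt8\big\}^2. \tag{A.1}$$

Define $\|w\|_*^2=\sup_x\sum_lw_{x(l)}^2$, where $x$ runs over the infinite paths from the root and $x(l)$ is the node of level $l$ on $x$. The sum $\sum_vG(B_v)w_v^2$ is an average of such path sums. By (A.1) and Minkowski's inequality,

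$$D_W(G,\eta+w)^{1/2}\le D_W(G,\eta)^{1/2}+\Big\{\frac18\sum_{v\in W}G(B_v)w_v^2\Big\}^{1/2}\le D_W(G,\eta)^{1/2}+\frac{\|w\|_*}{\sqrt8}. \tag{A.2}$$

Given $\kappa$, the process $(\eta_v(j))_{v\in W}$ is a stationary Markov chain whose marginal law $\mu$ does not depend on $\kappa$. By Mehler's formula, its transition operator $\mathsf P$ on $L^2(\mu)$ is diagonal in the product Hermite basis, with eigenvalues $\prod_v\kappa_v^{n_v}$. We write $\eta^L$ for the array $\eta$ with the entries outside $\mathcal T_L$ set to zero.

### Lower bounds for the prior mass

**Lemma A.1.** *For each $r>0$ there is $C=C(r,c,\rho)$ with the following property. If $L\le\infty$, $0<\tau\le1$ and $1-|\kappa_v|\le\tau$ on $\mathcal T_L$, then*

$$P\Big\{\max_{j\le J}\|\eta^L(j)\|_*<r\ \Big|\ \kappa\Big\}\ge e^{-C(1+J\tau)}.$$

*Proof.* Truncation decreases the norm. Multiplying $\eta_v(j)$ by $(-1)^j$ changes the sign of $\kappa_v$ and leaves the norm unchanged. We may thus assume that $L=\infty$ and $1-\tau\le\kappa_v<1$ for all $v$.

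Under $\mu$, write $\eta_v=\sigma_{l(v)}Z_v$ with independent standard normal $Z_v$. Since $\mathbb Ee^{Z_v^2/4}=\sqrt2$, Jensen's inequality gives

$$\mathbb E\max_x\sum_{l\le k}Z_{x(l)}^2\le4\log(2^k2^{k/2})\le5k .$$

As $\sigma_l$ decreases to zero, summation by parts yields

$$\mathbb E\|\eta-\eta^m\|_*^2\le5\sum_{k>m}k(\sigma_k^2-\sigma_{k+1}^2),\qquad m\ge0.$$

For $m=0$ the series equals $\sum_l\sigma_l^2<\infty$. Hence $\mathbb E\|\eta\|_*^2<\infty$ and $\|\eta-\eta^m\|_*\to0$ in probability. The finite Gaussian vector $\eta^m$ is independent of $\eta-\eta^m$, so $\mu\{\|\eta\|_*<r/2\}>0$.

Let $S=\{\|\eta\|_*<r\}$ and $\varphi=(1-\|\eta\|_*/r)_+$. Then $0\le\varphi\le1_S$ and $\int\varphi\,d\mu>0$. The operator $\mathsf Q=1_S\mathsf P1_S$ is self–adjoint, nonnegative definite and positivity preserving. By Jensen's inequality for its spectral measure, the required probability satisfies

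$$\langle1_S,\mathsf Q^{J-1}1_S\rangle\ge\langle\varphi,\mathsf Q^{J-1}\varphi\rangle\ge\|\varphi\|_2^2\,\lambda^{J-1},\qquad \lambda=\frac{\langle\varphi,\mathsf P\varphi\rangle}{\|\varphi\|_2^2}.$$

The eigenvalues of $\mathsf P$ are nonnegative, so $\lambda\ge(\int\varphi\,d\mu)^2/\|\varphi\|_2^2$, a positive constant. The coordinates of $\eta(2)-\eta(1)$ are independent centered normals with variances at most $2\tau\sigma_{l(v)}^2$. The norm is monotone in the moduli of the coordinates, so

$$1-\lambda=\frac{\mathbb E\{\varphi(\eta(2))-\varphi(\eta(1))\}^2}{2\|\varphi\|_2^2}\le\frac{\tau\,\mathbb E\|\eta\|_*^2}{r^2\|\varphi\|_2^2}.$$

Thus $-\log\lambda\le(1-\lambda)/\lambda\le C\tau$. ∎

**Proposition A.1.** *Assume (C), (L) or (N). Let $\mathcal G$ be admissible, and fix $\delta>0$, $m$ and $M$. Let $J\ge2$ and $G_1,\ldots,G_J\in\mathcal G$. Suppose that the arrays $u(1),\ldots,u(J)$ vanish outside $\mathcal T_m$, have entries bounded by $M$, and satisfy $D(G_j,F_{u(j)})\le\delta/8$. For a sign pattern $s$ and $0<\tau'\le\tau\le1$, put*

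$$p=\min_v\pi\{x:\tau'\le1-s_vx\le\tau\},\qquad \mathcal E=\sum_{j<J}\sum_v\{u_v(j+1)-s_vu_v(j)\}^2 .$$

*Then*

$$I_J(\delta)\le N_J\log(1/p)+C(1+J\tau+\mathcal E/\tau'), \tag{A.3}$$

*where $C$ and $N_J$ do not depend on the $G_j$, $u$, $s$, $\tau$ or $\tau'$. One can take $N_J=1$ under (C), and $N_J=J^{o(1)}$ under (L) and (N). If $\mathcal G$ is regular, one can take $N_J\le L_J+C$ under (L) and $N_J\le C2^{L_J}$ under (N).*

*Proof. Step 1: the first $L$ levels.* Let $m\le L\le\infty$. Fix $\kappa$ such that $\tau_v=1-s_v\kappa_v$ is at most $\tau$ on $\mathcal T_L$ and at least $\tau'$ on $\mathcal T_m$. Then $\tau_v=1-|\kappa_v|\le1-\kappa_v^2$ on $\mathcal T_L$. The squared Cameron–Martin norm of $u$ is

$$\|u\|_H^2=\sum_{v\in\mathcal T_m}\sigma_{l(v)}^{-2}\Big[u_v(1)^2+\sum_{j<J}\frac{\{u_v(j+1)-\kappa_vu_v(j)\}^2}{1-\kappa_v^2}\Big].$$

Each numerator is at most $2\{u_v(j+1)-s_vu_v(j)\}^2+2\tau_v^2M^2$. Hence $\|u\|_H^2\le C(1+J\tau+\mathcal E/\tau')$.

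By the Cameron–Martin formula and $\cosh\ge1$, shifting a symmetric set by $u$ multiplies its Gaussian measure by at least $\exp(-\|u\|_H^2/2)$. By (A.2), the inequality $\|\eta^L(j)-u(j)\|_*<\sqrt\delta$ implies $D_{\mathcal T_L}(G_j,\eta(j))<\delta/2$. Lemma A.1 therefore gives

$$P\{D_{\mathcal T_L}(G_j,\eta(j))<\delta/2,\ j\le J\mid\kappa\}\ge\exp\{-C(1+J\tau+\mathcal E/\tau')\}, \tag{A.4}$$

with $C$ independent of $L$. Under (C), take $L=\infty$ and integrate over $\kappa$ to obtain (A.3).

*Step 2: the remaining levels.* Put $\Delta_j=D_{\mathcal T\setminus\mathcal T_L}(G_j,\eta(j))$. By (A.1), there is $L_0\ge m$ such that

$$\mathbb E\Delta_j\le\omega(L)+\frac18\sum_{l>L}\sigma_l^2\le\delta/8,\qquad L\ge L_0 .$$

An $a$–Lipschitz function of a standard normal vector exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2a^2)}$ (Boucheron et al. 2013, Theorem 5.6). We apply this to finite partial sums of $\Delta_j$ and pass to the monotone limit. By (A.2), $\Delta_j^{1/2}$ is $\sigma_{L+1}/\sqrt8$–Lipschitz in the standardized coordinates, so

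$$P(\Delta_j>\delta/2)\le\exp\{-\rho(L+1)/C\}. \tag{A.5}$$

If $\mathcal G$ is regular, the Cauchy–Schwarz inequality gives $\sum_{l(v)=l}G_j(B_v)^2\le b2^{1-l}$. Since $|\ell_y'|\le1$, the function $\Delta_j$ is itself Lipschitz, with squared constant at most

$$\sum_{l(v)>L}\sigma_{l(v)}^2G_j(B_v)^2\le b\,2^{1-L}\sigma_{L+1}^2 .$$

In that case,

$$P(\Delta_j>\delta/2)\le\exp\{-2^L\rho(L+1)/C\}. \tag{A.6}$$

*Step 3: the choice of $L$.* Monotonicity and summability imply $\rho(l)/l\to\infty$. Hence the bound (A.5) is at most $J^{-2}$ for some $L\ge L_0$ with $L=o(\log J)$. In the regular case, $2^{L_J+1}\rho(L_J+1)>\log J$, so the bound (A.6) is at most $J^{-2}$ for $L=L_J+k$, with $k\ge L_0$ a large constant.

With either choice, $\max_{j\le J}\Delta_j\le\delta/2$ with probability at least $1/2$. Under (L) and (N), this event is independent of the first $L$ levels and their autocorrelations. Those levels carry $L$ parameters under (L), and fewer than $2^L$ under (N). Each parameter lies in the range required by Step 1 with probability at least $p$. Integrating (A.4) proves (A.3). ∎

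**Lemma A.2.** *Let $\mathcal G$ be admissible and $\delta>0$. There are $m$, $M$, $\varepsilon$ and $C$ such that, for all $J$ and $G_1,\ldots,G_J\in\mathcal G$, arrays $u(j)$ as in Proposition A.1 exist with*

$$\sum_{j<J}\sum_v\{u_v(j+1)-u_v(j)\}^2\le CV_J(\varepsilon).$$

*Proof.* Choose $m$ with $\omega(m)\le\delta/16$, and $\alpha\in(0,1)$ with $-\log(1-\alpha)<\delta/16$. Let $\tilde G$ be the mixture of $G^{[m]}$ and the uniform distribution with weights $1-\alpha$ and $\alpha$. Then $\tilde G=F_{u^G}$, where $u^G$ vanishes outside $\mathcal T_m$ and is bounded uniformly in $G$. For $H\in\mathcal G$,

$$D(H,\tilde G)=D(H,H^{[m]})+D(H^{[m]},\tilde G).$$

The last term is a continuous function of $(H^{[m]},G^{[m]})$ on a product of two compact simplices. On the diagonal it is at most $-\log(1-\alpha)$. Hence there is $\varepsilon>0$ such that

$$G,H\in\mathcal G,\quad d(G,H)\le3\varepsilon\quad\Longrightarrow\quad D(H,F_{u^G})\le\delta/8. \tag{A.7}$$

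Put $t_0=1$, and let $t_{k+1}$ be the first $j\in(t_k,J]$ with $d(G_j,G_{t_k})\ge\varepsilon$, as long as one exists. Set $u(t_k)=u^{G_{t_k}}$, and keep $u$ constant after the last $t_k$. Between $t_k$ and $t_{k+1}$ there are two cases.

- If $d(G_{t_{k+1}-1},G_{t_{k+1}})\ge\varepsilon$, keep $u$ constant on $[t_k,t_{k+1})$. The squared increments in this block total at most $C$, and $[t_{k+1}-1,t_{k+1}]$ is a crossing of length one.
- Otherwise, every $G_j$ in the block is within $3\varepsilon$ of both $G_{t_k}$ and $G_{t_{k+1}}$. Interpolate $u$ linearly. The squared increments total at most $C/(t_{k+1}-t_k)$, and $[t_k,t_{k+1}]$ is a crossing.

In all cases $D(G_j,F_{u(j)})\le\delta/8$, by (A.7) and convexity. The selected crossings do not overlap, which gives the bound. ∎

### Upper bounds for the prior mass

The first lemma shows that a rapidly mixing coordinate cannot stay in the neighborhood for long. The second shows that a slowly mixing coordinate cannot follow rapid changes.

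**Lemma A.3.** *Let $W$ be a set of nodes of level $l$, with $1-|\kappa_v|\ge\tau$ on $W$. Suppose that $\sum_{v\in W}G_j(B_v)\ge a>0$ at $n$ times $j\le J$. Then*

$$P\{D_W(G_j,\eta(j))<\delta,\ j\le J\mid\kappa\}\le e^{-q_l\tau n},\qquad q_l=\exp\{-C2^l\rho(l)\},$$

*where $C$ depends only on $\delta$, $a$, $c$ and $\rho(1)$.*

*Proof.* For $t\ge0$ we have $\ell_y(t)\ge t/2-\log2$ if $y\le1/2$, and $\ell_y(-t)\ge t/2-\log2$ if $y\ge1/2$. Put $t_*=2(\delta/a+\log2)$, and let $j_1<\cdots<j_n$ be the given times. The set $S_k=\{\eta:D_W(G_{j_k},\eta)<\delta\}$ is disjoint from a set of the form $\{\pm\eta_v\ge t_*\text{ for all }v\in W\}$, with suitably chosen signs. Since $|W|\le2^{l-1}$, the normal tail bound gives $\mu(S_k)\le1-q_l$.

Let $\mathsf P_0$ be the projection onto the constants. Every positive power of $\mathsf P$ has norm at most $1-\tau$ on centered functions. It can therefore be written as $\tau\mathsf P_0+(1-\tau)\mathsf R$ with $\|\mathsf R\|\le1$. Consequently $\mathsf Q_k=1_{S_k}\mathsf P^{j_{k+1}-j_k}1_{S_{k+1}}$ has norm at most $\tau(1-q_l)+1-\tau=1-q_l\tau$. The probability in question is at most

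$$\langle1_{S_1},\mathsf Q_1\cdots\mathsf Q_{n-1}1_{S_n}\rangle\le(1-q_l)(1-q_l\tau)^{n-1}\le e^{-q_l\tau n}.\qquad∎$$

**Lemma A.4.** *Let $\zeta$ be a centered stationary Gaussian AR(1) process with variance $\sigma^2\le\sigma_1^2$ and autocorrelation $1-\tau\in[0,1)$. Let $i_1<j_1\le i_2<j_2\le\cdots$ be finitely many times, let $z_k\in\{-1,1\}$, and put $V'=\sum_k(j_k-i_k)^{-1}$. For $r>0$,*

$$P\big[z_k\{\zeta(j_k)-\zeta(i_k)\}\ge r\text{ for all }k\big]\le\exp\{-r^2V'/(8\sigma_1^2\tau)\}.$$

*Proof.* The unit increments of $\zeta$ have variance $2\sigma^2\tau$, and covariance $-\sigma^2\tau^2(1-\tau)^{i-1}$ at lag $i\ge1$. Their covariance matrix has absolute row sums at most $4\sigma^2\tau$, which therefore bounds its norm.

The variable $\sum_kz_k\{\zeta(j_k)-\zeta(i_k)\}/(j_k-i_k)$ is a combination of unit increments whose squared coefficients sum to $V'$. Its variance is thus at most $4\sigma^2\tau V'$. On the event in question it is at least $rV'$, and the normal tail bound applies. ∎

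**Proposition A.2.** *Let $\mathcal G$ be admissible and $\varepsilon>0$. There are $\delta>0$ and $C$ such that, for all $J$, all $G_1,\ldots,G_J\in\mathcal G$ and all $\kappa$,*

$$P\{A_J(\delta)\mid\kappa\}\le e^{-V/C}.$$

*Here $V=V_J^e(\varepsilon)$, and one may take $V=V_J(\varepsilon)$ if all $\kappa_v\ge0$. If $\mathcal G$ is regular, or if all $\kappa_v$ are equal, the bound improves to $\exp\{-\sqrt{JV}/C\}$.*

*Proof.* We may assume $\varepsilon\le1$ and $V>0$. By Pinsker's inequality, choose $m$ with $d(G,G^{[m]})\le\varepsilon/4$ on $\mathcal G$. Put $a=2^{-m-1}\varepsilon$ and $\delta=a^3/8$, and write $y_v(j)$ for the splits of $G_j$.

Couple the successive binary digits under $G_i$ and $G_j$ maximally, for as long as they agree. Both sequences reach $v$ with probability at most $\min\{G_i(B_v),G_j(B_v)\}$. Therefore

$$d(G_i^{[m]},G_j^{[m]})\le\sum_{v\in\mathcal T_m}\min\{G_i(B_v),G_j(B_v)\}\,|y_v(i)-y_v(j)| .$$

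For a crossing $[i,j]$ the left side is at least $\varepsilon/2$. Hence some $v\in\mathcal T_m$ satisfies

$$G_i(B_v)\ge a,\qquad G_j(B_v)\ge a,\qquad|y_v(i)-y_v(j)|\ge a. \tag{A.8}$$

Take a family of crossings attaining $V$. One node $v$ satisfies (A.8) for a subfamily whose reciprocal lengths sum to some $V'\ge2^{-m}V$.

On $A_J(\delta)$, Pinsker's inequality gives $|h(\eta_v)-y_v|<a/4$ at both ends of each crossing in the subfamily. Since $h'\le1/4$, the increment of $\eta_v$ across each of them has modulus at least $2a$, and its sign is determined by the targets.

Put $\tau=1-|\kappa_v|$. Apply Lemma A.4 to $\eta_v(j)$ if $\kappa_v\ge0$. Otherwise apply it to $(-1)^j\eta_v(j)$, using that the crossings then have even length. This gives

$$P\{A_J(\delta)\mid\kappa\}\le\exp\{-V'/(C\tau)\}.$$

Lemma A.3 with $W=\{v\}$ gives the second bound $\exp(-\tau n/C)$, where $n$ is the number of times at which $G_j(B_v)\ge a$. The geometric mean of the two bounds is at most $\exp\{-\sqrt{nV'}/C\}$, whatever the value of $\tau$.

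By (A.8), $n$ is at least the number of crossings in the subfamily, so $n\ge V'$. This proves the first assertion. If $\mathcal G$ is regular, then $G_j(B_v)\ge2^{-m}/b$ for all $j$, so the second bound holds with $n=J$. If all $\kappa_v$ are equal, it holds with $n=J$ by Lemma A.3 applied to the root. ∎

### Proof of Theorem 1

Part (ii) follows by integrating Proposition A.2 over $\kappa$, since $I_J(\delta)$ is nonincreasing in $\delta$.

For the upper bound in (i), take $\varepsilon$ and $u$ from Lemma A.2, and write $V=V_J(\varepsilon)$. Apply Proposition A.1 with

$$s\equiv1,\qquad\tau=\min\{1,\ J^{-1}+\sqrt{V/J}\},\qquad\tau'=\tau/2 .$$

Then $p\ge1/(CJ)$ and $J\tau\le1+\sqrt{JV}$. Since $V\le J$, also $V/\tau\le\sqrt{JV}$. Hence

$$I_J(\delta)\le N_J(\log J+C)+C(1+\sqrt{JV}).$$

The stated values of $N_J$, together with $L_J\le C\log J$, give the three upper bounds.

For the lower bounds, suppose first that all nodes of level $l$ share a parameter. Apply Lemma A.3 to the whole level, with $a=1$ and $n=J$. Since the density of $\pi$ is bounded, the contribution of that level to the divergence stays below $\delta$ at all $J$ times with probability at most

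$$\int e^{-q_l(1-|x|)J}\,\pi(dx)\le\frac{C}{q_lJ}. \tag{A.9}$$

Under (C), the case $l=1$ gives $I_J(\delta)\ge\log J-C$. Under (L) the levels are independent, and multiplying (A.9) over $l\le L_J$ gives

$$I_J(\delta)\ge L_J\log J-CL_J-C\sum_{l\le L_J}2^l\rho(l).$$

The last sum is at most $2\log J$, because $\rho$ is nondecreasing. Hence $I_J(\delta)\ge(L_J-C)\log J$.

Under (N), use Lemma A.3 with $a=1/(2b)$. Choose a constant $k$ so that, for large $J$, the level $l=L_J-k$ satisfies $l\ge2$ and $q_l\ge J^{-1/4}$. This is possible because $2^l\rho(l)\le2^{-k}\log J$. Let $W$ be the set of nodes of level $l$ with $1-|\kappa_v|\ge J^{-1/2}$.

If $|W|\ge2^{l-2}$, then $\sum_{v\in W}G_j(B_v)\ge a$ for all $j$, so $P\{A_J(\delta)\mid\kappa\}\le\exp(-J^{1/4})$. On the other hand, a union bound gives, for large $J$,

$$P(|W|<2^{l-2})\le2^{2^{l-1}}(CJ^{-1/2})^{2^{l-2}}\le\exp(-2^{l-4}\log J).$$

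Since $2^{L_J}=O(\log J)$, it follows that $I_J(\delta)\ge C^{-1}2^{L_J}\log J$ for large $J$. For the remaining $J$, the left side of (A.9) with $l=1$ is less than one and does not depend on the targets, so it suffices to enlarge $C$. ∎

### Proof of Theorem 2

(i) Lemma A.3 at the root gives

$$P\{A_J(\delta)\mid\kappa\}\le\exp\{-q_1(1-|\kappa_\emptyset|)J\}. \tag{A.10}$$

Hence $I_J(\delta)\to\infty$, and $I_J(\delta)\ge J/C$ under (F).

For the upper bound we may assume $J\ge2$. Take $u$ from Lemma A.2. Its entries are bounded, so $\mathcal E\le CJ$ for any choice of signs. Under (F), apply (A.4) with $L=\infty$, $\tau=1$, $\tau'=\min_{v\in\mathcal T_m}(1-|\kappa_v|)$, and signs satisfying $s_v\kappa_v\ge0$. In the other cases, apply (A.3) with $\tau=1$, choosing a constant sign pattern and $\tau'$ so that $p>0$.

(ii) Suppose that $1\in\operatorname{supp}\pi$ and that (2) holds. Take $u$ and $\varepsilon$ from Lemma A.2. By the triangle inequality,

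$$V_J(\varepsilon)\le\varepsilon^{-1}\sum_{j<J}d(G_j,G_{j+1})=o(J).$$

Let $s\equiv1$. For any fixed $\tau\in(0,1]$ there is $\tau'>0$ with $p>0$. Then (A.3) gives $\limsup_JI_J(\delta)/J\le C\tau$, with $C$ independent of $\tau$. Let $\tau\downarrow0$.

Conversely, let $\pi([0,1))=1$. If $1\notin\operatorname{supp}\pi$, then (A.10) gives $I_J(\delta)\ge J/C$. If (2) fails, there is $\varepsilon>0$ such that, for infinitely many $J$, at least $\varepsilon J$ indices $j<J$ satisfy $d(G_j,G_{j+1})\ge\varepsilon$. For those $J$ we have $V_J(\varepsilon)\ge\varepsilon J$. Proposition A.2 then gives $I_J(\delta)\ge J/C$ for some fixed $\delta>0$. ∎

## Appendix B: Proof of Theorem 3

### A lower bound for the marginal likelihood

Let $\Pi$ be the joint prior, and let $\Lambda_J$ be the likelihood ratio of the first $J$ years relative to the truth. Put $\phi(x,y)=x\log(x/y)-x+y$. Write $\lambda_G$ and $\lambda_F$ for the hazards of $G_j$ and $F_j$, and put $r_0=e^{X'\beta^0}$ and $r=e^{X'\beta}$. The divergence contributed by one subject of year $j$ is

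$$\mathbb E\int_0^\infty P^0(Z>t\mid X)\,\phi\{r_0\lambda_G(t),r\lambda_F(t)\}\,dt .$$

Likewise, $D(G_j,F_j)=\int(1-G_j)\,\phi(\lambda_G,\lambda_F)\,dt$. Both identities follow from Fubini's theorem when observation stops at a finite time, and then from monotone convergence.

Since $\phi(x,y)\ge(\sqrt x-\sqrt y)^2$, we have $y\le2x+2\phi(x,y)$. For $|\beta-\beta^0|\le1$ it follows that

$$\phi(r_0x,ry)=r_0\phi(x,y)+r_0x\log(r_0/r)+(r-r_0)y\le C\{\phi(x,y)+|\beta-\beta^0|\,x\}.$$

By (A3) and $\int(1-G_j)\lambda_G\,dt=1$, one subject contributes at most $C\{D(G_j,F_j)+|\beta-\beta^0|\}$. For $\delta\le1$, the divergence of the whole sample is therefore at most $C_1\delta J$ on

$$\mathcal B_J(\delta)=A_J(\delta)\cap\{|\beta-\beta^0|<\delta\},$$

where $C_1$ does not depend on $\delta$.

Since $\mathbb E^0(\log\Lambda_J)_+\le\mathbb E^0\Lambda_J\le1$, we have $\mathbb E^0(-\log\Lambda_J)_+\le C_1\delta J+1$ on this set. Apply Jensen's inequality under the prior conditioned on $\mathcal B_J(\delta)$, and then Markov's inequality. This gives

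$$P^0\Big\{\int\Lambda_J\,d\Pi<\Pi(\mathcal B_J(\delta))\,e^{-x}\Big\}\le\frac{C_1\delta J+1}{x},\qquad x>0. \tag{B.1}$$

### Condition (c) implies (a)

Choose $m$ with $\omega(m)\le\delta/8$. Use the logits $u_v(j)$ on $\mathcal T_m$, and zero elsewhere. These arrays are uniformly bounded by regularity, and they define the distributions $G_j^{[m]}$. For the pattern that attains the minimum in (c), boundedness gives $\mathcal E=o(J)$.

For fixed $\tau\in(0,1]$, choose $\tau'$ so that $\pi\{x:\tau'\le1-zx\le\tau\}>0$ for each $z\in\{-1,1\}\cap\operatorname{supp}\pi$. Proposition A.1 gives $\limsup_JI_J(\delta)/J\le C\tau$. Let $\tau\downarrow0$.

### Condition (a) implies (b)

Fix $\xi\in(0,1)$. We first construct tests of the truth against the complement of $\mathcal N_J(\xi)$.

By the $L^2$ bound, there are points $0<t_1<\cdots<t_n<\infty$ that cut $\mathbb R^+$ into cells of $G_j$–mass at most $\xi/2$, for every $j$. By monotonicity,

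$$\sup_t|F_j(t)-G_j(t)|\le\xi/2+\max_i|F_j(t_i)-G_j(t_i)| .$$

For a grid point $t$, put $\vartheta_j=(\log[-\log\{1-F_j(t)\}],\beta')'$, and let $\vartheta_j^0$ be its true value. By regularity, the $\vartheta_j^0$ lie in a compact set. Both $|F_j(t)-G_j(t)|$ and $|\beta-\beta^0|$ are at most $|\vartheta_j-\vartheta_j^0|$. Outside $\mathcal N_J(\xi)$, some grid point therefore satisfies

$$\frac1J\sum_{j\le J}\min\{1,|\vartheta_j-\vartheta_j^0|\}\ge\frac{\xi}{2n}.$$

With $\xi'=\xi/(4n)$, it follows that $|\vartheta_j-\vartheta_j^0|\ge\xi'$ for at least $\xi'J$ years.

Let $\tilde X=(1,X')'$ and $Y=\tilde X\,1\{Z>t\}/P^0(U>t\mid X)$. This vector is bounded. For a subject of year $j$ its mean is $\Psi(\vartheta_j)$, where

$$\Psi(\vartheta)=\mathbb E\big[\tilde X\exp\{-e^{\tilde X'\vartheta}\}\big].$$

For a unit vector $w$, assumption (A2) gives $w'\tilde X\ne0$ with positive probability. Hence the function $x\mapsto w'\{\Psi(\vartheta^0)-\Psi(\vartheta^0+xw)\}$ is strictly increasing. Its value at $x=\xi'$ is positive and continuous in $(w,\vartheta^0)$. By compactness there is $a>0$ such that, for all $j$,

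$$|\vartheta-\vartheta_j^0|\ge\xi'\quad\Longrightarrow\quad|\Psi(\vartheta)-\Psi(\vartheta_j^0)|\ge a .$$

Using the first two subjects of each year, define

$$S_J(t)=\frac1J\sum_{j\le J}\{Y_{j1}-\Psi(\vartheta_j^0)\}'\{Y_{j2}-\Psi(\vartheta_j^0)\}.$$

The summands are independent and bounded, and the mean of $S_J(t)$ is $J^{-1}\sum_j|\Psi(\vartheta_j)-\Psi(\vartheta_j^0)|^2$. This mean is zero under the truth. Outside $\mathcal N_J(\xi)$ it is at least $a^2\xi'$ at some grid point.

Reject the truth when $\max_iS_J(t_i)>a^2\xi'/2$. By Hoeffding's inequality, there is $\gamma>0$ such that both error probabilities are at most $Ce^{-\gamma J}$, uniformly outside $\mathcal N_J(\xi)$.

Combining this test with (B.1) for $x=\gamma J/2$, and using Fubini's theorem, we obtain

$$\mathbb E^0\,\Pi\{\mathcal N_J(\xi)^c\mid\text{data}\}\le Ce^{-\gamma J}+\frac{2(C_1\delta J+1)}{\gamma J}+\frac{Ce^{-\gamma J/2}}{\Pi(\mathcal B_J(\delta))}.$$

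By (a) and (A2), $\Pi(\mathcal B_J(\delta))=e^{-o(J)}$. The upper limit of the left side is thus at most $2C_1\delta/\gamma$. Let $\delta\downarrow0$.

### Condition (b) implies (c)

Suppose that (c) fails. We claim that for every $M>0$ there is $\xi>0$ such that

$$\Pi\{\mathcal N_J(\xi)\}\le e^{-MJ}\quad\text{for infinitely many }J. \tag{B.2}$$

The logits are bounded on each $\mathcal T_m$. Hence there are $m$, $a>0$ and infinitely many $J$ with the following property: every $s\in\Sigma$ has a node $v\in\mathcal T_m$ such that

$$|u_v(j+1)-s_vu_v(j)|\ge a\quad\text{for at least }aJ\text{ indices }j<J. \tag{B.3}$$

This holds vacuously if $\Sigma=\emptyset$. We consider only these $J$.

Call year $j$ good if $\sup_t|F_j(t)-G_j(t)|\le\sqrt\xi$. On $\mathcal N_J(\xi)$, all but at most $\sqrt\xi J$ years are good. For $v\in\mathcal T_m$, the sets $B_{v0}$ and $B_{v1}$ have $G_j$–mass at least $2^{-m}/b$. For small $\xi$, every good year therefore satisfies

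$$|\eta_v(j)-u_v(j)|\le C\sqrt\xi,\qquad v\in\mathcal T_m. \tag{B.4}$$

Take $\tau_0\in(0,1)$ smaller than the distance from $\operatorname{supp}\pi$ to each of the points $\pm1$ that it does not contain. Condition on $\kappa$, whose entries lie in $\operatorname{supp}\pi$ almost surely.

*Case 1: $1-|\kappa_v|<\tau_0$ for all $v\in\mathcal T_m$.* The signs of these $\kappa_v$ belong to $\operatorname{supp}\pi$, so they extend to a pattern $s\in\Sigma$. Take $v$ from (B.3). For small $\xi$, on $\mathcal N_J(\xi)$, at least $aJ/2$ of the indices in (B.3) have both $j$ and $j+1$ good. By (B.4), at these indices the increment of $s_v^j\eta_v(j)$ has modulus at least $a/2$, with a sign determined by the targets. Lemma A.4 and a union bound over sets of indices give

$$\Pi\{\mathcal N_J(\xi)\mid\kappa\}\le2^J\exp\{-a^3J/(64\sigma_1^2\tau_0)\}.$$

*Case 2: $1-|\kappa_v|\ge\tau_0$ for some $v\in\mathcal T_m$.* Given its past, $\eta_v(j)$ is normal with variance at least $\sigma_m^2\tau_0$. It therefore satisfies (B.4) with conditional probability at most $C\sqrt{\xi/\tau_0}$. For small $\xi$, at least $J/2$ years are good on $\mathcal N_J(\xi)$, so

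$$\Pi\{\mathcal N_J(\xi)\mid\kappa\}\le2^J\big(C\sqrt{\xi/\tau_0}\big)^{J/2}.$$

Choosing first $\tau_0$ and then $\xi$ small makes both bounds at most $e^{-MJ}$. This proves (B.2).

By Theorem 2(i) and (A2), $\Pi(\mathcal B_J(1))\ge e^{-CJ}$. By (B.1), there is then $C_2$ such that $\int\Lambda_J\,d\Pi\ge e^{-C_2J}$ with $P^0$–probability at least $3/4$. Apply (B.2) with $M=C_2+2$. Since $\mathbb E^0\Lambda_J\le1$, Markov's inequality gives

$$\int_{\mathcal N_J(\xi)}\Lambda_J\,d\Pi\le e^{-(C_2+1)J}$$

with probability at least $1-e^{-J}$. For infinitely many $J$, the posterior mass of $\mathcal N_J(\xi)$ is thus at most $e^{-J}$ with probability at least $1/2$. Hence (b) fails. ∎
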